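# The Exact Time–Accuracy Trade-off for Local Samplers of ANOVA-BART

Claude

*Autonomous unpublished manuscript*

**Abstract.** ANOVA-BART is an interpretable Bayesian tree ensemble whose posterior concentrates at a nearly minimax rate. In practice, however, it is fitted by a Markov chain that adds one tree at a time. We determine how much of the posterior's accuracy such a chain can deliver. Consider Gaussian regression with $\alpha$-Hölder components of order at most $d$, where $d>2\alpha$, and a prior that charges $n^{-C_*}$ per tree. Among all posterior-invariant chains that start from the empty ensemble and add at most one tree per step, the best worst-case error of a draw after $n^\tau$ steps has order
$$
n^{-\alpha\tau/d}\vee\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+2d-k}},\qquad k=\min\Big\{d,\Big\lfloor\log_2\Big(1+\frac{\tau}{C_*+1/2}\Big)\Big\rfloor\Big\},
$$
for every $\tau>0$ other than the $d$ jump points. In particular, whatever the proposals, $n^{(C_*+1/2)(2^d-1)-o(1)}$ steps are needed to reach the rate of the posterior. Until then, the chain can miss an interaction that the posterior estimates accurately. For single-tree updates, an exponent of order $2^d$ persists even if any fixed number of trees is kept in reserve. A simple warm start avoids the loss.

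## 1 Introduction

Bayesian Additive Regression Trees (BART, [4]) combine good predictions with nearly minimax posterior concentration ([14]). Park, Kong and Kim [13] introduced an interpretable variant, ANOVA-BART, in which every tree belongs to a single component of the functional ANOVA decomposition. For $\alpha$-Hölder components of order at most $d$, they obtain the posterior rate $n^{-\alpha/(2\alpha+d)}(\log n)^{1/2}$ for the regression function and for each component. They use this rate to justify a component selection rule, and they leave a more scalable MCMC algorithm for future work.

These guarantees concern the exact posterior, whereas a user sees finitely many steps of a Markov chain. Earlier studies of this gap fall into two groups: (1) samplers for a single tree and (2) samplers for ensembles. For a single tree, [11] and [15] show that grow and prune moves can mix very slowly. For BART with discrete covariates, [17] proves hitting time lower bounds of order $n^{1/2}$ and shows that more trees can help for additive functions. These lower bounds concern particular sets of moves, and they do not determine the estimation error attainable in a given time.

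Our goal is to determine that error for ANOVA-BART. The lower bound covers every sampler that leaves the posterior invariant and adds a bounded number of trees per step. A step may use unlimited computation and may rearrange all existing trees. The bound is attained within this class, including its logarithmic factor. Roughly speaking, each reduction of the effective dimension by one, from $2d$ down to $d$, squares the number of steps required.

The obstruction comes from the identifiable binary-product trees of [13], which have only one split value per covariate. An ordinary tree isolates a small interior cube with $2d$ splits, but $2^d$ binary-product trees must cooperate to do so. We prove a quantitative version of this fact: fewer than $2^{k+1}$ such trees can localize in at most $k$ directions. A sampler must therefore accumulate many trees that do not improve the fit before it can see a fine interaction.

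Section 2 describes the model and the samplers. Section 3 states the rates and compares them with earlier work, and Section 4 studies other initial states. All proofs are in the Supplementary Material.

## 2 Preliminaries

We observe independent pairs $(\mathbf X_i,Y_i)$ with
$$
Y_i=f_0(\mathbf X_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$
where $\mathbf X_i\in[0,1]^p$ and $\varepsilon_i\sim N(0,1)$ is independent of $\mathbf X_i$. This is the Gaussian case of the theory in [13]. The integers $1\le d\le p$ and the smoothness $\alpha\in(0,1]$ are fixed.

### 2.1 Notation

Let $[p]=\{1,\dots,p\}$ and $\lambda_n=\sqrt{\log n/n}$. Let $\mu_n$ be the empirical distribution of the covariates, with marginals $\mu_{n,j}$ and marginal distribution functions $\hat F_j$. The inner product and norm of $L_2(\mu_n)$ are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, and we regard $Y$ and $\varepsilon$ as elements of this space. The volume of a box or interval $B$ is $|B|$.

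Positive constants $c,C$ may change from line to line. They do not depend on $n$, the sampler or the true distribution. "With high probability" (w.h.p.) means with probability tending to one over the data and the sampler, uniformly over the samplers and distributions under discussion.

### 2.2 Functional ANOVA model

Fix $\Lambda\ge1$ and $F>0$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

- **(J.1)** The law $\mathbb P_{\mathbf X}$ of $\mathbf X_i$ has a density with values in $[1/\Lambda,\Lambda]$.
- **(J.2)** We have $f_0=\sum_{1\le|S|\le d}f_{0,S}(\mathbf x_S)$. Each $f_{0,S}$ has supremum norm and $\alpha$-Hölder seminorm at most $F$. For every $j\in S$, its integral in $x_j$ against the $j$th marginal of $\mathbb P_{\mathbf X}$ is zero.

As is usual in minimax theory, the members of $\mathcal P$ used in our lower bounds depend on $n$.

### 2.3 ANOVA-BART

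For a nonempty $S\subseteq[p]$ and split values $\mathbf s=(s_j,j\in S)$, let
$$
\phi_{S,\mathbf s}(\mathbf x)=\prod_{j\in S}\big(\mathbb I(x_j\le s_j)+\mathfrak a_j\mathbb I(x_j>s_j)\big),\qquad \mathfrak a_j=-\frac{\hat F_j(s_j)}{1-\hat F_j(s_j)}.
$$
A *tree* is a function $\beta\phi_{S,\mathbf s}$, with *partition* $(S,\mathbf s)$ and *height* $\beta$. An ensemble $\theta=(\mathcal E,\boldsymbol\beta)$ consists of a list $\mathcal E$ of $T$ partitions, called an *ensemble partition*, and $T$ heights. It represents $f_\theta=\sum_{t\le T}\beta_t\phi_t$, where $\phi_t=\phi_{S_t,\mathbf s_t}$. The component $f_S$ is the sum of the trees with $S_t=S$.

The prior of [13] has $\pi\{T=t\}\propto n^{-C_*t}$ for $0\le t\le T_{\max}$, where $C_*>0$. We take $T_{\max}=n$. Given $T$, the trees are independent and are drawn as follows.

- The set $S$ has a fixed law that charges every nonempty subset of $[p]$.
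- Given $S$, the $s_j$ are independent and uniform on the $n-1$ midpoints of consecutive order statistics of covariate $j$.
- The height is an independent $N(0,\sigma_\beta^2)$ variable.

The *truncated prior* is this prior conditioned on $\|f_\theta\|_\infty\le\xi$, for a fixed $\xi>2^pF$. We use the untruncated prior unless we say otherwise.

### 2.4 Local samplers

A *sampler* is a Markov chain $\theta^0,\theta^1,\dots$ each of whose transition kernels leaves the posterior invariant. The kernels may depend on the data and on the step number. We write $f^i=f_{\theta^i}$.

For a fixed integer $b\ge1$, a sampler is *$b$-local* if $T$ increases by at most $b$ in each step. An iteration of Algorithm 1 of [13] makes one birth or death proposal and then updates the existing trees. Any posterior-invariant implementation of it is therefore $1$-local.

The *marginal sampler* is the following $b$-local sampler. It proposes a size uniformly from $\{T\pm1,\dots,T\pm b\}$ and applies the Metropolis rule for the marginal posterior of $T$. It then draws the whole ensemble from the posterior given the resulting size. It uses no knowledge of $\alpha$ or $d$. Its role is to show that the lower bound is sharp, and we do not claim that its steps can be computed efficiently.

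## 3 Concentration rate of local samplers

For $k=0,\dots,d$, define
$$
\epsilon_{n,k}=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+2d-k}},\qquad \tau_k=\Big(C_*+\frac12\Big)(2^k-b)_+,
$$
and let $\tau_{d+1}=\infty$.

### 3.1 The exact rate

**Theorem 3.1 (Rate after $n^\tau$ steps).** *Let $0\le k\le d$ and $\tau_k<\tau<\tau_{k+1}$, and put $r_n=n^{-\alpha\tau/d}\vee\epsilon_{n,k}$.*

*(a) There is a sequence in $\mathcal P$, with uniform covariates, for which every $b$-local sampler started from the empty ensemble satisfies*
$$
\min_{i\le n^\tau}\|f^i-f_0\|_n\ge c\,r_n\quad\text{w.h.p.}
$$
*The same holds for the truncated prior.*

*(b) If $d>2\alpha$, the marginal sampler started from the empty ensemble satisfies, for any $B_n\to\infty$,*
$$
\sup_{\mathcal P}\ \sup_{i\ge n^\tau}\ \mathbb P\{\|f^i-f_0\|_n>B_nr_n\}\to0 .
$$

The condition $d>2\alpha$ is automatic for $d\ge3$. The table shows the result for $\alpha=1$, $d=3$, $b=1$ and $C_*=1$.

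| Range of $\tau$ | Best error after $n^\tau$ steps |
|---|---|
| $(0,3/8)$ | $n^{-\tau/3}$ |
| $(3/8,3/2)$ | $(\log n/n)^{1/8}$ |
| $(3/2,9/2)$ | $(\log n/n)^{1/7}$ |
| $(9/2,21/2)$ | $(\log n/n)^{1/6}$ |
| $(21/2,\infty)$ | $(\log n/n)^{1/5}$ |

A small $C_*$ does not remove the thresholds. The term $1/2$ in $\tau_k$ arises because, for typical split values, a tree that does not improve the fit must have height of order $n^{-1/2}$.

### 3.2 Missed components

The next theorem describes what the sampler reports before it passes a threshold.

**Theorem 3.2 (A missed interaction).** *Let $0\le k<d$ and $0<\tau<\tau_{k+1}$. There is a sequence in $\mathcal P$, with uniform covariates and $f_0=f_{0,[d]}$, for which every $b$-local sampler started from the empty ensemble satisfies, w.h.p.,*
$$
\|f_0\|_n\ge c\,\epsilon_{n,k}\qquad\text{and}\qquad\max_{i\le n^\tau}\|f^i\|_n\le C\lambda_n .
$$
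*On the same event, each of these draws with $\|f^i\|_\infty\le\xi$ satisfies $\max_S\|f^i_S\|_n\le C\lambda_n$. The same holds for the truncated prior.*

The draws thus concentrate around zero at an almost parametric rate, and averaging them does not help. The selection rule of [13] uses the threshold $n^{-\alpha/(2\alpha+d)}(\log n)^{3/2}$. Applied to the draws that survive truncation, it deletes the component $[d]$, although the true norm of this component exceeds the threshold by a power of $n$.

For comparison, we also identify the rate of the posterior itself.

**Theorem 3.3 (Exact posterior rate).** *For either prior, the posterior probability of $\{\|f-f_0\|_n>C\epsilon_{n,d}\}$ tends to zero in probability, uniformly over $\mathcal P$. Along some sequence in $\mathcal P$, so does the posterior probability of $\{\|f-f_0\|_n<c\,\epsilon_{n,d}\}$.*

In the Gaussian model, the factor $(\log n)^{1/2}$ in Theorem 5.1 of [13] can therefore be lowered to $(\log n)^{\alpha/(2\alpha+d)}$, and no further uniformly over $\mathcal P$. Theorems 3.2 and 3.3 also give a mixing bound. For every $\tau<(C_*+1/2)(2^d-1)$, there is a sequence in $\mathcal P$ on which every $1$-local sampler started from the empty ensemble is at total variation distance $1-o_{\mathbb P}(1)$ from the posterior after $n^\tau$ steps.

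### 3.3 Comparison with earlier results

The closest example is the deep isolated wavelet of Kim and Ročková [11], which a grow–prune sampler for one tree can reach only through uninformative splits. The time bounds of [11] and [15] are larger than ours, but they are tied to specific moves. Indeed, [11] removes its bottleneck by changing the proposal. Theorem 3.1 allows arbitrary proposals, bounds the estimation error itself, and has a matching upper bound. The trade-offs of [16] are of a different kind, since they concern greedy trees with many binary covariates.

Several of our tools are known. Bounding hitting times by the stationary mass of a bottleneck is classical ([9], [2]). The proof of Theorem 3.1(b) adapts the Maurey–Jones–Barron greedy step ([10], [1]) to marginal likelihoods. Theorem 3.3 uses the prior mass arguments of [6] and [3], and upper bounds with the same power of the logarithm are known for other tree priors ([8]). The ingredients specific to ANOVA-BART are the localization bound in Lemma B.1, the cost of a tree in Lemma B.2, and the expansion in Lemma C.1.

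## 4 The role of the initial ensemble

### 4.1 Keeping trees in reserve

One might try to avoid the barrier by never letting the ensemble become small. Call a sampler a *single-tree sampler* if, at each step, all but at most one of the partitions in the new ensemble come from the old one, counted with multiplicity. Heights may change arbitrarily. An iteration of the algorithm of [13] consists of $O(T+1)$ such steps.

**Theorem 4.1.** *Let $d\ge2$, fix any integer $T_0\ge0$, and condition the prior on $T\ge T_0$. Let*
$$
0<\tau<\frac{d}{2\alpha+d}\,(2^{d-1}-1).
$$
*There are $\eta_0>0$ and a sequence in $\mathcal P$ with the following property. Start any single-tree sampler from $T_0$ partitions drawn from the prior, with heights drawn from their conditional posterior. Then, w.h.p.,*
$$
\|f_0\|_n\ge n^{\eta_0}\epsilon_{n,d}\qquad\text{and}\qquad\max_{i\le n^\tau}\|f^i\|_n\le C\lambda_n .
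$$

The range of $\tau$ depends on neither $T_0$ nor $C_*$. Here the difficulty is to bring the split values of $2^d$ trees close together.

### 4.2 A warm start

For $2\le2^l\le n$, the *level-$l$ cut points* of covariate $j$ are the midpoints between its order statistics of ranks $\lfloor in2^{-l}\rfloor$ and $\lfloor in2^{-l}\rfloor+1$, for $0<i<2^l$. Let $\mathcal E_{l,d'}$ list all partitions with $|S|\le d'$ whose split values are level-$l$ cut points. Among these lists of length at most $n$, let $\hat{\mathcal E}$ have the largest posterior probability. By (A.2) below, it can be found in $O(n^3\log n)$ operations without knowing $\alpha$ or $d$.

**Theorem 4.2.** *Start any sampler from $\hat{\mathcal E}$, with heights drawn from their conditional posterior. For every fixed $\tau$, we have $\max_{i\le n^\tau}\|f^i-f_0\|_n\le C\epsilon_{n,d}$ w.h.p.*

Warm starts for BART were proposed in [7]. Theorem 4.2 guarantees accuracy, but it does not assert that the chain mixes.

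## 5 Conclusion

The posterior of ANOVA-BART has the exact worst-case rate $(\log n/n)^{\alpha/(2\alpha+d)}$. A sampler that grows the ensemble one tree at a time reaches this rate only after a number of steps whose exponent is of order $2^d$. Better one-tree proposals cannot change this. A warm start avoids the loss, and for $d>2\alpha$ so does the marginal sampler with $b=2^d$.

Some cases remain open. Theorem 3.1 does not give the rate at $\tau=\tau_k$, and its upper bound excludes $d\le2\alpha$. For a chain that starts with several trees and may delete them, the lower bound applies only from a visit to the empty ensemble onward.

---

# Supplementary Material

## A Common tools

Throughout, $n$ is sufficiently large.

### A.1 Additional notations

Let $\pi_t$ be the prior given $T=t$. Define
$$
\mathcal L(f)=\exp\Big(n\langle Y,f\rangle_n-\frac n2\|f\|_n^2\Big),\qquad W(A)=\sum_{t=0}^{n}n^{-C_*t}\int_A\mathcal L(f_\theta)\,\pi_t(d\theta).
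$$
The posterior is proportional to $W$, and the empty ensemble has $W$-mass one. Put $Z_t=\int\mathcal L(f_\theta)\pi_t(d\theta)$ and $w_t=W\{T=t\}=n^{-C_*t}Z_t$. We have
$$
\log\frac{\mathcal L(f)}{\mathcal L(f_0)}=n\langle\varepsilon,f-f_0\rangle_n-\frac n2\|f-f_0\|_n^2. \tag{A.1}
$$
Let $G_{\mathcal E}=(\langle\phi_s,\phi_t\rangle_n)_{s,t}$ and $D_{\mathcal E}=\det(I+n\sigma_\beta^2G_{\mathcal E})$. Gaussian integration gives
$$
Z(\mathcal E):=\int\mathcal L(f_{\mathcal E,\boldsymbol\beta})\,\pi(d\boldsymbol\beta)=D_{\mathcal E}^{-1/2}\max_{\boldsymbol\beta}\Big\{\mathcal L(f_{\mathcal E,\boldsymbol\beta})e^{-\|\boldsymbol\beta\|_2^2/(2\sigma_\beta^2)}\Big\}. \tag{A.2}
$$
Given the covariates, $\mathcal L(f)/\mathcal L(f_0)$ has mean one. By Markov's inequality, for any nonrandom $\bar t$,
$$
W\{T>\bar t\}\le n^{1-C_*\bar t}\mathcal L(f_0)\quad\text{w.h.p.} \tag{A.3}
$$

We repeatedly use the following *domination principle*, which is immediate from invariance. Given the data, suppose that the law of the current state, restricted to an event determined by the past, is at most $R\cdot W$. Then the same bound holds at every later step. In particular, a sampler started from the empty ensemble visits a set $A$ during its first $N$ steps with probability at most $N\,W(A)$.

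Finally, let $\nu=\prod_j\mu_{n,j}$, and let $\mathbb E_j$ denote integration in $x_j$ against $\mu_{n,j}$.

### A.2 Construction of a good event

**Lemma A.1.** *W.h.p., every box $B\subseteq[0,1]^p$ satisfies*
$$
\mu_n(B)\le C(|B|+\lambda_n^2),\qquad |B|\le C(\mu_n(B)+\lambda_n^2), \tag{A.4}
$$
$$
\Big|\int_Bf_0\,d(\mu_n-\mathbb P_{\mathbf X})\Big|\le C\|f_0\|_\infty\big(\lambda_n|B|^{1/2}+\lambda_n^2\big), \tag{A.5}
$$
*and every ensemble partition of any length $t$ satisfies*
$$
|\langle\varepsilon,g\rangle_n|\le C\sqrt{t+1}\,\lambda_n\|g\|_n\quad\text{for all }g\in\operatorname{span}(\phi_1,\dots,\phi_t,f_0). \tag{A.6}
$$

*Proof.* Apply Bernstein's inequality to $\mathbb I_B$ and $f_0\mathbb I_B$, with a union bound over the at most $(n+1)^{2p}$ boxes whose endpoints are multiples of $1/n$. With (J.1), this gives (A.4) and (A.5) for those boxes. Any other box differs from one of them by a subset of $2p$ grid slabs of width $1/n$. Each slab has empirical and population mass at most $C\lambda_n^2$, so the bounds extend.

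There are fewer than $n^p$ partitions. Given the covariates, $n$ times the squared norm of the projection of $\varepsilon$ on the span in (A.6) is chi-squared with at most $t+1$ degrees of freedom. It exceeds $4(p+2)(t+1)\log n$ with probability at most $2^{(t+1)/2}n^{-(p+2)(t+1)}$. Sum this over the at most $n^{pt}$ lists and over $t\ge0$. ∎

We work on this event from now on. By (A.4), there is $C_0$ such that $\mu_n(B)\ge c|B|$ whenever $|B|\ge C_0\lambda_n^2$. We call such boxes *heavy*. An interval $I$ contains at most $n\mu_{n,j}(I)+1$ midpoints, so under the prior
$$
\pi\{s_j\in I\mid S\}\le C(|I|+\lambda_n^2),\qquad j\in S. \tag{A.7}
$$

## B Proofs of the lower bounds

### B.1 Overall strategy

The covariates are uniform in this section. Let $\psi(x)=\min(x,1-x)$ on $[0,1]$, extended by $\psi(x+1)=-\psi(x)$. For $h=1/(4q)$ with $q\in\mathbb N$, set
$$
\psi_h(x)=\psi(x/h)\,\mathbb I(1/4\le x\le3/4),\qquad f_h(\mathbf x)=\delta\prod_{j=1}^d\psi_h(x_j),\qquad\delta=\frac{Fh^\alpha}{\sqrt d}.
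$$
The function $\psi_h$ is $1/h$-Lipschitz, is bounded by $1/2$, and integrates to zero. Hence $f_0=f_h$ satisfies (J.2) with the single component $[d]$. Chebyshev's inequality gives $\|f_h\|_n\ge ch^\alpha$ w.h.p. Moreover, for every interval $I$,
$$
\Big|\int_I\psi_h(x)\,dx\Big|\le\min(|I|,h). \tag{B.1}
$$

We first show that small ensembles are almost orthogonal to $f_h$. We then bound their posterior mass and apply the domination principle.

Truncation leaves the mass of the empty ensemble unchanged and can only decrease $W$ elsewhere. The proofs in Sections B.4 and B.5 therefore apply to both priors.

### B.2 Localization requires exponentially many trees

An *$(m,k,u)$-cluster* consists of $m$ trees and a set $J\subseteq[d]$ of size $k$ with the following property. For each $j\in J$, all $m$ trees split on $j$, at values lying in an interval of length $u$.

**Lemma B.1.** *Fix $L$ and $0\le k<d$, and let $0<u\le1/4$. If $\mathcal E$ has length at most $L$ and has no $(2^{k+1},k+1,u)$-cluster, then every $g$ in the span of its trees satisfies*
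$$
|\langle f_h,g\rangle_n|\le Ch^\alpha\big(h^{d-k/2}u^{-(d-k)/2}+\lambda_n\big)\|g\|_n .
$$
*The constant does not depend on $h$ or $u$.*

*Proof.* The split values cut each axis into at most $L+1$ intervals. On each of the at most $(L+1)^p$ resulting cells $B=\prod_jI_j$, the function $g$ equals a constant $g_B$, and $|g_B|\mu_n(B)^{1/2}\le\|g\|_n$. It suffices to bound $|g_B\int_Bf_h\,d\mu_n|$ for each cell.

If $B$ is not heavy, this quantity is at most $\delta\mu_n(B)^{1/2}\|g\|_n\le C\delta\lambda_n\|g\|_n$. If $B$ is heavy, then
$$
|g_B|\le C|B|^{-1/2}\|g\|_n. \tag{B.2}
$$
By (A.5), replacing $\mu_n$ by Lebesgue measure then costs at most $C\delta\lambda_n\|g\|_n$. It remains to bound $|g_B\int_Bf_h\,d\mathbf x|$ for a heavy cell whose first $d$ sides all meet $[1/4,3/4]$.

Call an interval *short* if its length is less than $u/(L+1)$, and *long* otherwise. The short intervals on one axis have total length less than $u\le1/4$. So each short $I_j$ with $j\le d$ has a nearest long interval $I_j^-$ on its left and a nearest long interval $I_j^+$ on its right. The distance between these two is less than $u$.

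Suppose that $I_j$ is short for all $j$ in some $J\subseteq[d]$ of size $k+1$. For $e\in\{-,+\}^J$ and $J'\subseteq J$, let $B(e,J')$ be the cell obtained by replacing $I_j$ with $I_j^{e_j}$ for $j\in J'$. Define the mixed difference
$$
\Delta_eg=\sum_{J'\subseteq J}(-1)^{|J'|}g_{B(e,J')}.
$$
A tree has $\Delta_e\phi=0$ unless, for every $j\in J$, it splits on $j$ at a value separating $I_j$ from $I_j^{e_j}$. Since a tree has only one split value per covariate, this can happen for at most one $e$. If it happened for every $e$, we would have a $(2^{k+1},k+1,u)$-cluster. Hence $\Delta_eg=0$ for some $e$, and so $|g_B|\le2^d|g_{B(e,J')}|$ for some nonempty $J'$.

The new cell has fewer short sides, and its remaining short sides are unchanged. Repeating the argument at most $d$ times gives a cell $B'=\prod_jI_j'$ such that

- $|g_B|\le2^{d^2}|g_{B'}|$,
- $|I_j'|\ge|I_j|$ for all $j$, so that $B'$ is heavy, and
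- at least $d-k$ of $I_1',\dots,I_d'$ are long.

Applying (B.2) to $B'$ and (B.1) to $B$, we obtain
$$
\Big|g_B\int_Bf_h\,d\mathbf x\Big|\le C\delta\|g\|_n\prod_{j=1}^d\frac{\min(|I_j|,h)}{|I_j'|^{1/2}}.
$$
Every factor is at most $h^{1/2}$, and at least $d-k$ factors are at most $Chu^{-1/2}$. ∎

### B.3 The cost of a tree

**Lemma B.2.** *For fixed $t$, we have $\int D_{\mathcal E}^{-1}d\pi_t\le Cn^{-t}(\log n)^{(p+1)t}$.*

*Proof.* Let $\mathcal E'$ be $\mathcal E$ without its last partition $(S,\mathbf s)$. Let $\rho$ be the $\|\cdot\|_n$-distance from $\phi_t$ to the span of the earlier trees. The Schur complement formula gives
$$
\frac{D_{\mathcal E}}{D_{\mathcal E'}}=\min_{\mathbf a}\Big\{1+\|\mathbf a\|_2^2+n\sigma_\beta^2\Big\|\phi_t-\sum_{s<t}a_s\phi_s\Big\|_n^2\Big\}\ge1+n\sigma_\beta^2\rho^2 .
$$
Condition on $\mathcal E'$ and $S$. For $j\in S$, let $u_j$ be the distance from $s_j$ to the set consisting of $0$, $1$ and the earlier split values on $j$. Put $v=\prod_{j\in S}u_j$.

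Let $B^-$ be the box with side $(s_j-u_j,s_j)$ for $j\in S$ and, for $j\notin S$, with side the longest open interval free of earlier split values. Fix $j_0\in S$, and obtain $B^+$ by replacing side $j_0$ with $(s_{j_0},s_{j_0}+u_{j_0})$. Both boxes have volume at least $t^{-p}v$.

Every earlier tree is constant on $B^-\cup B^+$, whereas $\phi_t=1$ on $B^-$ and $\phi_t\le0$ on $B^+$. Thus $\rho^2\ge\frac14\min_\pm\mu_n(B^\pm)$, which is at least $cv$ when $v\ge t^pC_0\lambda_n^2$. It follows that
$$
\frac1{1+n\sigma_\beta^2\rho^2}\le C\min\Big(1,\frac{\lambda_n^2}{v}\Big)\le C\lambda_n^2\prod_{j\in S}\frac1{u_j\vee\lambda_n^2}.
$$
The $u_j$ are conditionally independent. By (A.7), $u_j\le x$ has conditional probability at most $Cx$ for $x\ge\lambda_n^2$. Each factor in the product therefore has mean at most $C\log n$. The result follows by induction on $t$. ∎

For fixed $L$ and $\kappa\in(0,1)$, call $\mathcal E$ *blind* if it has length at most $L$ and $|\langle f_0,g\rangle_n|\le\kappa\lambda_n\|g\|_n$ for every $g$ in the span of its trees.

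**Lemma B.3.** *Fix $L$ and $\eta>0$. There is $\kappa\in(0,1)$ such that, for any $t\le L$ and any set $\mathcal C$ of blind ensemble partitions of length $t$ determined by the covariates,*
$$
W\{\mathcal E\in\mathcal C\}\le n^{\eta-(C_*+1/2)t}\,\pi_t\{\mathcal C\}^{1/2}\quad\text{w.h.p.} \tag{B.3}
$$
*Moreover, for every $a>0$ there is $C$ such that*
$$
W\{\mathcal E\text{ is blind},\ \|f_\theta\|_n>C\lambda_n\}\le n^{-a}. \tag{B.4}
$$

*Proof.* Let $P_{\mathcal E}$ be the projection on the span of the trees. For blind $\mathcal E$, we have $\|P_{\mathcal E}Y\|_n\le\|P_{\mathcal E}\varepsilon\|_n+\kappa\lambda_n$, and (A.6) gives $\|P_{\mathcal E}\varepsilon\|_n\le C\lambda_n$. By (A.2),
$$
Z(\mathcal E)\le D_{\mathcal E}^{-1/2}e^{n\|P_{\mathcal E}Y\|_n^2/2}\le n^{C'\kappa}D_{\mathcal E}^{-1/2}e^{(1-\kappa)n\|P_{\mathcal E}\varepsilon\|_n^2/2},
$$
where $C'$ does not depend on $\kappa$. Given the covariates, the last exponential has mean at most $\kappa^{-t/2}$. Markov's inequality therefore gives, w.h.p.,
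$$
W\{\mathcal E\in\mathcal C\}\le n^{-C_*t+C'\kappa+\eta/2}\int_{\mathcal C}D_{\mathcal E}^{-1/2}d\pi_t .
$$
Choose $\kappa$ with $C'\kappa\le\eta/4$. The Cauchy–Schwarz inequality and Lemma B.2 yield (B.3).

For (B.4), the bound on $\|P_{\mathcal E}Y\|_n$ shows that $\log\mathcal L(f_\theta)\le-n\|f_\theta\|_n^2/4\le-(C^2/4)\log n$ on the set in question, once $C$ is large. Finally, $\sum_tn^{-C_*t}\le2$. ∎

### B.4 Proof of Theorem 3.2

Let $m=2^{k+1}$. Since $\tau_{k+1}>0$, we have $b<m$. Take $L=m-1$ and $0<\eta<\tau_{k+1}-\tau$, and let $\kappa$ be given by Lemma B.3. Let $h$ be the largest number of the form $1/(4q)$ with
$$
h\le c_1\lambda_n^{2/(2\alpha+2d-k)},
$$
and let $f_0=f_h$. Then $\|f_0\|_n\ge c\,\epsilon_{n,k}$ w.h.p.

An ensemble with fewer than $m$ trees has no cluster of $m$ trees. By Lemma B.1 with $u=1/4$, all such ensembles are blind if the constant $c_1$ is small. Let
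$$
A=\{m-b\le T<m\}\cup\{T<m,\ \|f_\theta\|_n>C\lambda_n\}.
$$
Lemma B.3 gives $W(A)\le(b+1)n^{\eta-\tau_{k+1}}$ w.h.p. By the domination principle, the sampler w.h.p. avoids $A$ for $n^\tau$ steps. A $b$-local sampler cannot reach $T\ge m$ without visiting $A$. Hence all these draws have $T<m$ and $\|f^i\|_n\le C\lambda_n$.

For the last assertion, let $f$ be such a draw with $\|f\|_\infty\le\xi$. Its components are
$$
f_S=\prod_{j\in S}(I-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,f.
$$
Thus $\|f_S\|_{L_2(\nu)}\le\|f\|_{L_2(\nu)}$ and $\|f_S\|_\infty\le2^p\xi$. By (A.4), applied to a box $B$ and to its marginal slabs, $\nu(B)+\lambda_n^2$ and $\mu_n(B)+\lambda_n^2$ are comparable. Both $f$ and $f_S$ are step functions on a bounded number of cells. Therefore $\|f_S\|_n\le C(\|f\|_n+\lambda_n)$. ∎

### B.5 Proofs of Theorem 3.1(a) and the lower bound in Theorem 3.3

**Lemma B.4.** *Let $h=1/(4q)$ with $q^d\log n=o(n)$. W.h.p., every sum $g$ of at most $q^d/2$ trees satisfies $\|g-f_h\|_n\ge ch^\alpha$.*

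*Proof.* Divide $[1/4,3/4]^d$ into $q^d$ open cubes of side $2h$, ignoring their boundaries. Say that a tree marks a cube if it splits on all of $1,\dots,d$ and $(s_1,\dots,s_d)$ lies in that cube. At least half of the cubes are unmarked.

Over an unmarked cube $\mathbf z+(0,2h)^d$, each tree is constant in at least one of the first $d$ coordinates. So for $\mathbf x_{[d]}\in\mathbf z+(h/4,3h/4)^d$,
$$
\sum_{e\in\{0,1\}^d}(-1)^{|e|}(f_h-g)(\mathbf x+he)=2^df_h(\mathbf x),\qquad|f_h(\mathbf x)|\ge4^{-d}\delta,
$$
where the shift acts on the first $d$ coordinates. One of these $2^d$ points therefore lies in $U_g=\{|g-f_h|\ge4^{-d}\delta\}$. It follows that $U_g$ has volume at least $(q^d/2)(h/2)^d=8^{-d}/2$.

We transfer this bound to $\mu_n$ using two facts from [5, Chapters 12–13]. First, the sets $\{v\ge0\}$, for $v$ in a linear space of dimension $R$, have at most $(n+1)^R$ traces on $n$ points. Second, if a class of sets has at most $s$ traces on any $n$ points, then $\sup_U|\mu_n(U)-\mathbb P_{\mathbf X}(U)|>x$ has probability at most $8se^{-nx^2/32}$.

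Each $g$ belongs to the nonrandom class of linear combinations of $R=2^pq^d$ indicators of lower orthants. On $n$ points, these indicators can be chosen in at most $(n+1)^{pR}$ ways. Hence the sets $U_g$ have at most $(n+1)^{pR+2(R+2)}=e^{o(n)}$ traces. So w.h.p. $\mu_n(U_g)\ge8^{-d}/4$ for all $g$. ∎

We now prove Theorem 3.1(a). If $k<d$ and $r_n=\epsilon_{n,k}$, it follows from Theorem 3.2. Otherwise $r_n=K^{-\alpha/d}$, where
$$
K=\min\big(n^\tau,\ \lambda_n^{-2d/(2\alpha+d)}\big).
$$
Let $M=\max\{b,(F^2+1)/C_*\}$, let $q$ be the smallest integer with $q^d\ge2MK$, and take $f_0=f_h$. By Lemma B.4, it suffices to show that $T\le MK$ during the first $n^\tau$ steps.

If $K=n^\tau$, this follows from locality. Otherwise $nK^{-2\alpha/d}=K\log n$, so (A.6) gives
$$
\log\mathcal L(f_0)\le n\|f_0\|_n^2+C\log n\le(F^2K+C)\log n .
$$
By (A.3), $W\{T>MK\}\le n^{C-K}$ w.h.p., and the domination principle finishes the proof.

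The total mass of $W$ is at least one. So for $K=\lambda_n^{-2d/(2\alpha+d)}$, the same estimate bounds the posterior probability of $\{T>MK\}$. This proves the lower bound in Theorem 3.3. ∎

### B.6 Proof of Theorem 4.1

Here $W$ is restricted to $\{T\ge T_0\}$. Choose $\vartheta<1/(2\alpha+d)$ with $\tau':=\vartheta d(2^{d-1}-1)>\tau$. Let $0<2\eta<\tau'-\tau$, and set
$$
u=n^{-\vartheta},\qquad h\asymp n^{-(1+\vartheta)/(2\alpha+d+1)},\qquad L=T_0+\lceil2\tau'\rceil,\qquad f_0=f_h .
$$
Since $(1+\vartheta)/(2\alpha+d+1)<1/(2\alpha+d)$, the first assertion holds for some $\eta_0>0$.

We have $h^{\alpha+(d+1)/2}u^{-1/2}\asymp n^{-1/2}=o(\lambda_n)$. By Lemma B.1 with $k=d-1$, every ensemble partition of length at most $L$ with no $(2^d,d,u)$-cluster is blind. Let $\mathcal C$ consist of those among them that have length $L$ or contain a $(2^d-1,d,u)$-cluster.

For each $t\le L$, (A.7) shows that a cluster of the latter kind has $\pi_t$-probability at most $Cu^{d(2^d-2)}=Cn^{-2\tau'}$. Also, $(C_*+1/2)(L-T_0)\ge\tau'$. By Lemma B.3, the set
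$$
A=\{\mathcal E\in\mathcal C\}\cup\{\mathcal E\text{ is blind},\ \|f_\theta\|_n>C\lambda_n\}
$$
satisfies $W(A)\le Cn^{\eta-\tau'-(C_*+1/2)T_0}$ w.h.p.

The initial law has density $n^{C_*T_0}/Z(\mathcal E)$ with respect to $W$ on $\{T=T_0\}$. By (A.2), this is at most $n^{C_*T_0}D_{\mathcal E}^{1/2}$. W.h.p., the initial state has no $(2^d-1,d,u)$-cluster and all its split values satisfy $\hat F_j(s_j)\le1-1/\log n$. On this event $\|\phi_t\|_\infty\le(\log n)^p$, so Hadamard's inequality bounds the density by $n^{(C_*+1/2)T_0+\eta}$.

By the domination principle, the chain visits $A$ within $n^\tau$ steps with probability at most $Cn^{\tau-\tau'+2\eta}+o(1)\to0$. Consider a state of length less than $L$ with no cluster of $2^d-1$ trees. One single-tree step from it leads either to another such state or into $\mathcal C$. So w.h.p. all the states visited are blind and lie outside $A$. ∎

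## C Proofs of the upper bounds

### C.1 Overall strategy

Fix $0\le k\le d$ and put $m=2^k$. Let $r\to0$ be a sequence with $r\ge\epsilon_{n,k}$. Choose $h=2^{-\bar l}$ with $r\le h^\alpha<2r$, and let $K=h^{-d}$. Then
$$
K\le r^{-d/\alpha},\qquad K\log n\le4nr^2,\qquad h^{\alpha+d-k/2}\ge\lambda_n. \tag{C.1}
$$
We expand an approximation of $f_0$ in blocks of $m$ trees. As long as the fit is poor, one more block increases the marginal likelihood by a large power of $n$. The sampler then only has to cross barriers consisting of incomplete blocks.

### C.2 Approximation by blocks of $2^k$ trees

**Lemma C.1.** *W.h.p., there is a function $f^*=\sum_\iota c_\iota g_\iota$, where each $g_\iota$ is a sum of at most $m$ trees with heights in $[-1,1]$, with the following properties.*

1. *$\|f^*-f_0\|_\infty\le Cr$.*
2. *$f^*$ is represented on $\mathcal E_{\bar l,d}$, which has length at most $CK$, with heights bounded by $C$.*
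3. *If $d>2\alpha$, then $\sum_\iota|c_\iota|\omega_\iota\le V:=Cr^2/\lambda_n$, where $\omega_\iota=\|g_\iota\|_n\vee n^{-1/2}$.*

*Proof.* The cut points of levels $l\le\bar l$ define nested partitions of each axis, with level $0$ trivial. A level-$l$ interval has empirical mass of order $2^{-l}$, so by (A.4) it has length at most $C2^{-l}$. Let $Q_l$ denote averaging with respect to $\nu$ over the level-$l$ product cells. Then $\|Q_lf_{0,S}-f_{0,S}\|_\infty\le C2^{-l\alpha}$. Define
$$
f^*=Q_{\bar l}f_0-Q_0f_0=\sum_S\sum_{l=1}^{\bar l}(Q_l-Q_{l-1})f_{0,S}.
$$
The constant $Q_0f_0=\int f_0\,d\nu$ has mean $O(1/n)$, because the terms with distinct sample indices have mean zero by (J.2). Changing one observation changes it by $O(1/n)$. McDiarmid's inequality gives $|Q_0f_0|\le\lambda_n\le r$ w.h.p., which proves property 1.

Expanding $\prod_{j\in S}(\mathbb E_j+(I-\mathbb E_j))$ gives
$$
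(Q_l-Q_{l-1})f_{0,S}=\sum_{\emptyset\ne U\subseteq S}\ \prod_{j\in U}(I-\mathbb E_j)\,v_U ,
$$
where $v_U$ is a level-$l$ step function of $\mathbf x_U$ bounded by $C2^{-l\alpha}$. The term $U=\emptyset$ vanishes because the left side has $\nu$-mean zero.

Choose $U'\subseteq U$ of size $\min(k,|U|)$, and expand $v_U$ in the basis
$$
\prod_{j\in U'}\mathbb I(x_j\in I_j)\prod_{j\in U\setminus U'}\mathbb I(x_j\le s_j).
$$
Here $I_j$ ranges over the level-$l$ intervals and $s_j$ over their right endpoints. The $2^{l|U|}$ coefficients $c_\iota$ are mixed differences of the values of $v_U$, so $|c_\iota|\le C2^{-l\alpha}$. Let $g_\iota$ be the image of the corresponding basis function under $\prod_{j\in U}(I-\mathbb E_j)$.

For a cut point $s$,
$$
(I-\mathbb E_j)\mathbb I(x_j\le s)=(1-\hat F_j(s))\,\phi_{\{j\},s}(\mathbf x),
$$
and the left side is zero for $s=1$. An interval indicator is a difference of at most two half-line indicators. Hence $g_\iota$ is a sum of at most $2^{|U'|}\le m$ trees on $\mathcal E_{\bar l,d}$ with heights in $[-1,1]$. A given partition occurs in a bounded number of the $g_\iota$ at each level, and $\sum_l2^{-l\alpha}<\infty$. This proves property 2.

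Finally, $|g_\iota|\le\prod_{j\in U'}(\mathbb I(x_j\in I_j)+C2^{-l})$. Since $2^{-ld}\ge\lambda_n^2$, (A.4) gives $\omega_\iota\le C2^{-l|U'|/2}$. Also, $|U|-|U'|/2\le d-k/2$. If $d>2\alpha$, then $d-k/2-\alpha>0$, and so
$$
\sum_\iota|c_\iota|\omega_\iota\le C\sum_{l\le\bar l}2^{l(d-k/2-\alpha)}\le Ch^{\alpha-d+k/2}\le Cr^2/\lambda_n
$$
by (C.1). ∎

### C.3 Proofs of Theorem 4.2 and the upper bound in Theorem 3.3

Define
$$
H(\theta)=\log\mathcal L(f^*)-\log\mathcal L(f_\theta)+\frac{\|\boldsymbol\beta\|_2^2}{2\sigma_\beta^2}.
$$

**Lemma C.2.** *Every $\theta=(\mathcal E,\boldsymbol\beta)$ with $t$ trees satisfies*
$$
W\{\mathcal E\}\ge c\,n^{-Ct}e^{-H(\theta)}\mathcal L(f^*). \tag{C.2}
$$
*For every $C_1$ there is $C_2$ such that, w.h.p.,*
$$
W\{\|f_\theta-f_0\|_n>C_2r\}\le e^{-C_1nr^2}\mathcal L(f^*). \tag{C.3}
$$

*Proof.* Each partition has prior probability at least $cn^{-p}$ and satisfies $\|\phi\|_\infty\le n^p$. Perturb the heights by independent uniform variables on $[-n^{-p-2},n^{-p-2}]$. This moves $f_\theta$ by at most $1/n$ in supremum norm. As $H$ is quadratic and the perturbation is centered, the mean of $H$ is at most $H(\theta)+C$. Restricting the integral over heights to this cube and applying Jensen's inequality gives (C.2).

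By (A.1), (A.6), (C.1) and Lemma C.1, we have $\mathcal L(f^*)\ge e^{-Cnr^2}\mathcal L(f_0)$. It therefore suffices to prove (C.3) with $\mathcal L(f_0)$ on the right. Take $\bar t=C'r^2/\lambda_n^2$ with $C'$ large. Then (A.3) gives the required bound on $\{T>\bar t\}$. On $\{T\le\bar t,\ \|f_\theta-f_0\|_n>C_2r\}$, (A.1) and (A.6) give $\mathcal L(f_\theta)\le e^{-C_2^2nr^2/4}\mathcal L(f_0)$ once $C_2$ is large. ∎

Now take $k=d$ and $r=\epsilon_{n,d}$. The representation in Lemma C.1(2) has $H\le CK$. By (C.1) and (C.2),
$$
W\{\hat{\mathcal E}\}\ge W\{\mathcal E_{\bar l,d}\}\ge e^{-Cnr^2}\mathcal L(f^*).
$$
Together with (C.3), this proves the upper bound in Theorem 3.3. The bound on $W\{\mathcal E_{\bar l,d}\}$ uses only functions within $1/n$ of $f^*$, and these are bounded by $\xi$. The argument therefore also covers the truncated prior.

The initial law in Theorem 4.2 is at most $W/W\{\hat{\mathcal E}\}$. By (C.3) and the domination principle, each draw has error greater than $Cr$ with conditional probability at most $e^{-nr^2}$. A union bound over the steps proves Theorem 4.2. ∎

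### C.4 Proof of Theorem 3.1(b)

Return to general $k$ and $r$. For a large constant $M$, let $t^*$ be the smallest size of an ensemble with $H(\theta)\le Mnr^2$. By Lemma C.1(2), $t^*\le CK=o(n)$, with $C$ independent of $M$. The proof has four steps.

**(STEP 1) One more block increases the marginal likelihood.** We show that, for $M$ large enough,
$$
Z_{t+m}\ge n^{(C_*+2)m+1}Z_t\qquad\text{for all }t<t^*. \tag{C.4}
$$
Let $G$ equal $\operatorname{sign}(c_\iota)Vg_\iota/\omega_\iota$ with probability $|c_\iota|\omega_\iota/V$, and zero with the remaining probability. Then $\mathbb EG=f^*$ and $\|G\|_n\le V$. After padding with zero heights, $G$ is an ensemble of exactly $m$ trees whose height vector $\boldsymbol\zeta$ satisfies $\|\boldsymbol\zeta\|_2^2\le mnV^2$.

Put $\gamma=\lambda_n/V$, which tends to zero. Given $\theta$ with $t$ trees, form $\theta'$ by multiplying its heights by $1-\gamma$ and appending the partitions of $G$ with heights $\gamma\boldsymbol\zeta+\mathbf z$. Here $\mathbf z$ is independent and uniform on $[-n^{-p-2},n^{-p-2}]^m$.

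The function $f_{\theta'}$ has mean $(1-\gamma)f_\theta+\gamma f^*$, and its mean squared distance from that mean is at most $\gamma^2V^2+n^{-2}$. Since $-\log\mathcal L$ is a convex quadratic,
$$
\mathbb EH(\theta')\le(1-\gamma)H(\theta)+C(n\gamma^2V^2+1)\le H(\theta)-(cM-C)\log n.
$$
The last step uses $H(\theta)>Mnr^2$, $\gamma nr^2\ge c\log n$ and $n\gamma^2V^2=\log n$.

For each value of $G$, the map $(\theta,\mathbf z)\mapsto\theta'$ is injective with Jacobian $(1-\gamma)^t$. This is at least $c$, because $\gamma t\le C$ by (C.1). The prior probability of the appended partitions and the volume of the cube for $\mathbf z$ are both at least $n^{-C}$. Change variables in $Z_{t+m}$, average over $G$, and apply Jensen's inequality to $e^{-H(\theta')}$. This yields $Z_{t+m}\ge n^{cM-C}Z_t$ with constants independent of $M$, which proves (C.4).

**(STEP 2) A single tree has a limited cost.** We show that
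$$
Z_{t+1}\ge cn^{-1/2}Z_t\quad(t<n),\qquad Z_{t+1}\ge c(t+1)n^{-1/2}Z_t\quad(t<t^*). \tag{C.5}
$$
Call a tree *small* if $|\beta|\le n^{-1/2}$ and $\hat F_j(s_j)\le1/2$ for all $j\in S$. A small tree is bounded by $n^{-1/2}$, and small trees have prior probability at least $cn^{-1/2}$. We use the identity
$$
\mathcal L(f+g)\mathcal L(f-g)=\mathcal L(f)^2e^{-n\|g\|_n^2}. \tag{C.6}
$$
For a small tree $g$, it gives $\mathcal L(f+g)+\mathcal L(f-g)\ge2e^{-1/2}\mathcal L(f)$.

Let $N$ be the number of small trees, and let $\mathbb E^{(t+1)}$ denote posterior expectation given $T=t+1$. The trees are exchangeable and the prior on heights is symmetric, so
$$
Z_{t+1}\,\mathbb E^{(t+1)}N\ge c(t+1)n^{-1/2}Z_t .
$$
The first inequality in (C.5) follows from $N\le t+1$. For the second, it suffices to show that $\mathbb E^{(t+1)}N\le m+1$ when $m\le t+1\le t^*$.

Write $f_\theta=f+g$, where $g$ is the sum of the last $m$ trees. If these are all small, (C.6) gives $\mathcal L(f+g)\le e^{m^2/2}\{\mathcal L(f)\mathcal L(f+2g)\}^{1/2}$. Doubling $m$ small heights changes the prior density by a bounded factor. By the Cauchy–Schwarz inequality,
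$$
\int\mathbb I(\text{the last }m\text{ trees are small})\,\mathcal L(f_\theta)\,d\pi_{t+1}\le C(Z_{t+1-m}Z_{t+1})^{1/2}.
$$
Exchangeability and (C.4) now give
$$
\mathbb E^{(t+1)}\binom Nm\le Cn^m\Big(\frac{Z_{t+1-m}}{Z_{t+1}}\Big)^{1/2}\le1.
$$
Since $N\le m+\binom Nm$, (C.5) follows.

**(STEP 3) The time to reach $t^*$.** Under the marginal sampler, the sizes form a reversible chain. It is the random walk on a network with vertex weights $w_t$ and conductances $\min(w_t,w_{t'})/(2b)$ for $1\le|t-t'|\le b$.

Let $i^*$ be the first time at which $T\ge t^*$. The expected number of visits to $t<t^*$ before time $i^*$ is at most $w_tR_t$, where $R_t$ is the effective resistance from $t$ to $\{T\ge t^*\}$. Moreover, $R_t$ is at most the sum of the reciprocal conductances along any one connecting path ([12, Chapter 9]).

We use a path made of successive legs, stopped when it first reaches $\{T\ge t^*\}$. Each leg takes $(m-b)_+$ unit steps upward and then one jump of size $\min(m,b)$, so it advances by $m$. Let
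$$
\Gamma_t=\Big(1+\frac{Cn^{C_*+1/2}}{t+1}\Big)^{(m-b)_+}.
$$
By (C.4), $w_{s+m}\ge2w_s$ for $s<t^*$. With (C.5), this shows that every vertex on leg $j=0,1,\dots$ has weight at least $2^jw_t/\Gamma_t$. Hence $w_tR_t\le4bm\Gamma_t$, and
$$
\mathbb E[i^*\mid\text{data}]\le C\sum_{t<t^*}\Gamma_t\le C\big(K+n^{\tau_k}\log n\big). \tag{C.7}
$$

**(STEP 4) Accuracy after time $i^*$.** At time $i^*$, the size is some $t\in[t^*,t^*+b)$. Given $i^*$ and this size, the state has law at most $W/w_t$. By (C.1), (C.2) and the first inequality in (C.5), we have $w_t\ge e^{-Cnr^2}\mathcal L(f^*)$. Combining the domination principle with (C.3), (C.7) and Markov's inequality, we obtain
$$
\mathbb P\{\|f^i-f_0\|_n>Cr\}\le\frac{C(r^{-d/\alpha}+n^{\tau_k}\log n)}{i}+o(1),
$$
uniformly over $i\ge1$ and $\mathcal P$.

We may assume that $B_n\le\log n$. Take $r=B_n^{1/2}r_n$. Then $Cr\le B_nr_n$ and $r^{-d/\alpha}=o(n^\tau)$. Since $\tau_k<\tau$, the right side tends to zero uniformly over $i\ge n^\tau$. ∎
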